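\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=27mm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bJ}{\bs{J}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bzero}{\bs{0}}
\newcommand{\bLambda}{\bs{\Lambda}}
\newcommand{\btheta}{\bs{\theta}}
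\newcommand{\hbtheta}{\widehat{\btheta}}
\newcommand{\Beta}{\bs{\eta}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\osigma}{\overline{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

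\begin{center}
{\bfseries\Large On the limit theorems for conditional least squares}\\[1mm]
{\bfseries\Large estimators of affine diffusions: a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60J60, 62F12.}
\footnote{\textit{Key words and phrases\/}: affine diffusions, least squares, scaling,
mixed normality.}

\begin{abstract}
Bolyog and Pap found the limit distribution of the conditional least squares estimator of
the five drift parameters of a continuously observed two-factor affine diffusion. It is
normal in the subcritical case, non-standard in a critical case and mixed normal in a
supercritical case. We give a short proof of all three statements from textbook stochastic
calculus. It uses no ergodic theory of Markov processes, no densities and, outside the
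subcritical case, no moment estimates. Two of the supercritical hypotheses turn out to be
superfluous. We also remove a spurious constant from the critical limit and determine the
parameters for which the limits are defined.
\end{abstract}

\section{Introduction}

Many standard models for interest rates and stochastic volatility, among them those of
Cox--Ingersoll--Ross (CIR), Vasi\v{c}ek and Heston, are affine processes in the sense of
Duffie, Filipovi\'c and Schachermayer \cite{DFS}. The three just named are contained in the
stochastic differential equation (SDE)
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t-\gamma X_t)\,\dd t
   +\sigma_2\sqrt{Y_t}\,(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t)+\sigma_3\,\dd L_t.
 \end{cases}
\end{equation}
Throughout, $a,\sigma_1,\sigma_2,\sigma_3\ge0$, $b,\alpha,\beta,\gamma\in\RR$,
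$\varrho\in[-1,1]$, and $(W,B,L)$ is a standard Wiener process in $\RR^3$. The initial value
$(Y_0,X_0)$ is independent of $(W,B,L)$ and satisfies $Y_0\ge0$; it need not have any moments.
Our subject is the behavior, as $T\to\infty$, of the conditional least squares estimator (CLSE)
$\hbtheta_T$ of $\btheta=(a,b,\alpha,\beta,\gamma)^\top$ computed from the path on $[0,T]$.

Overbeck and Ryd\'en \cite{OR} proved asymptotic normality of the CLSE for a stationary CIR
process $Y$. Barczy et al.\ \cite{BDLP14} and Barczy, Nyul and Pap \cite{BNP} obtained results
of the same kind for subcritical two-factor submodels of \eqref{SDE}. Barczy et al.\
\cite{BDLP13} derived a scaling theorem for affine processes from the convergence of their
generators, and applied it to a discretely observed critical submodel.

Bolyog and Pap \cite{BP} treated the full model. Their main result consists of three limit
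theorems for $\hbtheta_T$ (Theorems 5.1, 6.2 and 7.3; our numbering and comments refer to the
arXiv text). In the subcritical case $b,\gamma>0$, they rely on exponential ergodicity and on
the absolute continuity of the stationary law, established in a separate paper \cite{BP16}. In
the critical case $b=\beta=\gamma=0$, they compare each entry of the estimator with its
counterpart for a self-similar process, using moments up to order four. In the supercritical
case $\gamma<b<0$, they combine second moment bounds, submartingale convergence and the
integrability of a characteristic function. This requires $\alpha\beta\le0$ and, when
$\sigma_3=0$, also $a>\sigma_1^2/2$.

Ben Alaya, Dahbi and Fathallah \cite{BDF}, following \cite{BP}, studied the three cases for a
vector-valued $X$ with $a>0$ and without the noise $L$. They too use exponential ergodicity and
absolute continuity. We know of no other treatment of the three theorems.

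We prove the three theorems by the following arguments.
\begin{itemize}
\item In the subcritical case (Theorem \ref{Thm_sub}), only time averages of polynomials occur.
 The generator $\cA$ is triangular on polynomials, so each polynomial is a constant plus $\cA g$
 for some polynomial $g$. It\^o's formula then gives the law of large numbers.
\item In the critical case (Theorem \ref{Thm_crit}), the normalized error is exactly the error
 at time $1$ in a model with a small initial value and a small $\sigma_3$. One maximal
 inequality shows that both can be sent to zero.
\item In the supercritical case (Theorem \ref{Thm_super}), the integrals in the variation of
 constants formula for $X$ converge path by path. Neither $\alpha\beta\le0$ nor
 $a>\sigma_1^2/2$ is needed.
\end{itemize}
The estimator, its error formula and the normalizations are those of \cite{BP}, but no result
of \cite{BP} or \cite{BP16} is used. The devices we employ are classical, and we credit them
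where they appear. The martingale central limit theorem that we need is proved in the Appendix.

The statements in \cite{BP} require two corrections. The critical limit contains a summand
$\sigma_3^2/2$ that has to be deleted. Moreover, for some of the admitted parameters, such as
$a=0$, the critical and supercritical limits involve the inverse of a matrix that is singular
with positive probability. Our theorems cover every parameter value and initial distribution
of \cite{BP} for which the limit is defined; see Remarks \ref{Rem_crit} and \ref{Rem_super}.

\section{The affine two-factor model}

Let $(\cF_t)_{t\ge0}$ be the augmented filtration of $(Y_0,X_0)$ and $(W,B,L)$. The arrows
$\distr$, $\stoch$ and $\as$ stand for convergence in distribution, in probability and with
probability one. Put $\bZ_t:=(Y_t,X_t)^\top$, $\osigma_2:=\sigma_2\sqrt{1-\varrho^2}$ and
\[
 \bLambda(y,x):=\begin{bmatrix}1&-y&0&0&0\\0&0&1&-y&-x\end{bmatrix}^\top,\qquad
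 \bC(y):=\begin{bmatrix}\sigma_1^2y&\varrho\sigma_1\sigma_2y\\
 \varrho\sigma_1\sigma_2y&\sigma_2^2y+\sigma_3^2\end{bmatrix}.
\]
As in \cite{BDF}, we write \eqref{SDE} in regression form,
\begin{equation}\label{regression}
 \dd\bZ_t=\bLambda(\bZ_t)^\top\btheta\,\dd t+\dd\bM_t,\qquad
 \dd\langle\bM\rangle_t=\bC(Y_t)\,\dd t,
\end{equation}
where $\bM=(M^{(1)},M^{(2)})^\top$ is the local martingale part, $\bM_0=\bzero$. Since
$\det\bC(y)=\sigma_1^2y(\osigma_2^2y+\sigma_3^2)$, the matrix $\bC(y)$ is positive definite for
$y>0$ precisely when
\begin{equation}\label{nondeg}
 \sigma_1>0\qquad\text{and}\qquad\osigma_2^2+\sigma_3^2>0 .
\end{equation}

Besides It\^o's formula and the basic martingale theorems, we use four textbook facts.
\begin{enumerate}
\item[(F1)] The equation for $Y$ has a pathwise unique strong solution. It is non-negative, and
 two solutions driven by the same $W$ keep the order of their initial values
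 \cite[Example IV.8.2]{IW}, \cite[5.2.13 and 5.2.18]{KS}. The equation for $X$ is linear, with
 solution
 \begin{equation}\label{varconst}
  \ee^{\gamma t}X_t=X_0+\int_0^t\ee^{\gamma s}(\alpha-\beta Y_s)\,\dd s
  +\int_0^t\ee^{\gamma s}\,\dd M^{(2)}_s .
 \end{equation}
 Hence \eqref{SDE} has a unique strong solution, which is Markov and unique in law.
\item[(F2)] The coefficients have linear growth, so for a deterministic initial value
 $\EE(\sup_{s\le t}\|\bZ_s\|^p)<\infty$ for all $t,p>0$ \cite[5.3.15]{KS}.
\item[(F3)] If continuous adapted processes converge uniformly on $[0,1]$ in probability, then so
 do their stochastic integrals with respect to a fixed Wiener process \cite[3.2.26]{KS}.
\item[(F4)] A continuous local martingale $N$ with $N_0=0$ is a Wiener process run with the clock
 $\langle N\rangle$ \cite[3.4.6 and 3.4.7]{KS}. So, almost surely, $N_T=0$ if
 $\langle N\rangle_T=0$, $N_t$ converges if $\langle N\rangle_\infty<\infty$, and
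 $N_t=\OO(1+\langle N\rangle_t^p)$ for every $p>1/2$.
\end{enumerate}
In all proofs we take the initial value $\bz_0=(y_0,x_0)^\top$ to be deterministic. The general
case follows by integrating with respect to the law of $\bZ_0$, since each assertion concerns
the probability of an event or a limit of expectations of uniformly bounded functionals.

\section{CLSE based on continuous time observations}

Put
\[
 \bG_T:=\int_0^T\bLambda(\bZ_s)\bLambda(\bZ_s)^\top\dd s,\qquad
 \bh_T:=\int_0^T\bLambda(\bZ_s)\,\dd\bM_s .
\]
The CLSE is defined in \cite[(3.6)]{BP} by
\[
 \hbtheta_T=(\widehat a_T,\widehat b_T,\widehat\alpha_T,\widehat\beta_T,\widehat\gamma_T)^\top
 :=\bG_T^{-1}\int_0^T\bLambda(\bZ_s)\,\dd\bZ_s
\]
whenever $\bG_T$ is invertible. From \eqref{regression} we get
\begin{equation}\label{error}
 \hbtheta_T-\btheta=\bG_T^{-1}\bh_T,\qquad
 \langle\bh\rangle_T=\int_0^T\bLambda(\bZ_s)\bC(Y_s)\bLambda(\bZ_s)^\top\dd s .
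\end{equation}
In the critical case, the role of \eqref{nondeg} is played by the condition
\begin{equation}\label{indep}
 a>0,\quad\text{and the vectors $(a,\sigma_1,0)$ and $(\alpha,\varrho\sigma_2,\osigma_2)$ are
 linearly independent.}
\end{equation}

\begin{Lem}\label{Lem_exist}
Assume either that \eqref{nondeg} holds and $\PP(a+Y_0>0)=1$, or that \eqref{indep} holds and
$b=\beta=\gamma=0$. Then, for each $T>0$, the matrix $\bG_T$ is invertible with probability one.
\end{Lem}

\proofbegin
Let $I:=\int_0^TY_s\,\dd s$. On $\{I=0\}$ we have $Y_T=0$ and, by (F4), $M^{(1)}_T=0$ almost
surely. The equation for $Y$ would then give $y_0+aT=0$. Hence $I>0$ almost surely. Also, along
a suitable deterministic sequence of partitions of $[0,T]$, the sums
$\sum\Delta\bZ\,\Delta\bZ^\top$ converge to $\langle\bM\rangle_T$ almost surely. Fix a path with
these two properties.

The two diagonal blocks of $\bG_T$ are the Gram matrices of $(1,-Y)$ and $(1,-Y,-X)$ in
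$L^2[0,T]$. So if $\bG_T$ is singular, then $\bc^\top\bZ$ is constant on $[0,T]$ for some
$\bc=(c_1,c_2)^\top\ne\bzero$. Its increments vanish, whence
\[
 0=\bc^\top\langle\bM\rangle_T\,\bc
 =\bigl[(c_1\sigma_1+c_2\varrho\sigma_2)^2+c_2^2\osigma_2^2\bigr]I+c_2^2\sigma_3^2T .
\]
Thus $c_1\sigma_1+c_2\varrho\sigma_2=c_2\osigma_2=c_2\sigma_3=0$, which is impossible under
\eqref{nondeg}. These three numbers are the coefficients of $\int\sqrt Y\,\dd W$,
$\int\sqrt Y\,\dd B$ and $L$ in $\bc^\top\bM$. So for $b=\beta=\gamma=0$ we also get
$0=\bc^\top(\bZ_T-\bZ_0)=(c_1a+c_2\alpha)T$, and together these equations contradict
\eqref{indep}.
\proofend

\section{Consistency of CLSE}

The following lemma takes the place of the ergodic theorem. For a polynomial $f(y,x)$ let
\[
 \cA f:=(a-by)\,\partial_yf+(\alpha-\beta y-\gamma x)\,\partial_xf
 +\tfrac12\operatorname{tr}\bigl(\bC(y)\nabla^2f\bigr).
\]
The proof combines the moment formula for polynomial processes (Cuchiero, Keller-Ressel and
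Teichmann \cite{CKT}) with the Poisson equation method (see, e.g., \cite{CCG}). Its last step
serves only to identify the limit. It is a synchronous coupling, of the kind used for affine
processes in \cite{BW,FJR}.

\begin{Lem}\label{Lem_LLN}
Let $b,\gamma>0$. Then $\bZ_t\distr\bZ_\infty=(Y_\infty,X_\infty)^\top$ as $t\to\infty$, where the
law of $\bZ_\infty$ has all moments finite and does not depend on the initial value. For every
polynomial $f$,
\[
 \EE(\cA f(\bZ_\infty))=0\qquad\text{and}\qquad
 \frac1T\int_0^Tf(\bZ_s)\,\dd s\as\EE(f(\bZ_\infty))\quad\text{as $T\to\infty$.}
\]
\end{Lem}

\proofbegin
\emph{Moments.} Let $\cP_n$ be the space of polynomials of degree at most $n$. We have
\[
 \cA(y^kx^\ell)=-(kb+\ell\gamma)\,y^kx^\ell-\ell\beta\,y^{k+1}x^{\ell-1}
 +(\text{terms of degree less than $k+\ell$}).
\]
Order the monomials by degree, and those of equal degree by $\ell$. Then $\cA$ is triangular on
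$\cP_n$. The diagonal entry of the monomial $1$ is zero, and all the others are negative. Hence
$\cP_n=\RR\oplus\cA\cP_n$, and $\ee^{t\cA}\to0$ on $\cA\cP_n$. Write $f\in\cP_n$ as
\[
 f=m(f)+\cA g,\qquad m(f)\in\RR,\quad g\in\cP_n ,
\]
and note that $m(\cA f)=0$. By It\^o's formula and (F2),
$\frac{\dd}{\dd t}\EE(f(\bZ_t))=\EE(\cA f(\bZ_t))$ for all $f\in\cP_n$. Solving this linear
system gives
\begin{equation}\label{moments}
 \EE(f(\bZ_t))=(\ee^{t\cA}f)(\bz_0)\to m(f)\qquad\text{as $t\to\infty$.}
\end{equation}
In particular, every moment of $\bZ_t$ is bounded in $t$.

\emph{Time averages.} By It\^o's formula,
\[
 \int_0^T\bigl(f(\bZ_s)-m(f)\bigr)\dd s
 =g(\bZ_T)-g(\bz_0)-\int_0^T\nabla g(\bZ_s)^\top\dd\bM_s .
\]
Since the moments are bounded, the right side has second moment $\OO(T)$. By Chebyshev's
inequality and the Borel--Cantelli lemma, $T^{-1}\int_0^Tf(\bZ_s)\,\dd s\as m(f)$ along $T=j^2$,
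$j=1,2,\dots$ If $f\ge0$, the integral increases with $T$, and $(j+1)^2/j^2\to1$, so the
convergence holds along all $T$. The general case follows from $4f=(f+1)^2-(f-1)^2$.

\emph{The limit law.} Let $\bZ'$ be the solution with the same noise and initial value $\bz_0'$.
Put $\delta:=\|\bz_0-\bz_0'\|$ and $\psi(t):=\int_0^t\ee^{-\gamma(t-s)-bs}\,\dd s$, so that
$\psi(t)\to0$. By (F1), $Y-Y'$ does not change sign, hence
$\EE|Y_t-Y_t'|=|\EE(Y_t-Y_t')|\le\ee^{-bt}\delta$. Now \eqref{varconst}, the It\^o isometry and
$(\sqrt y-\sqrt{y'})^2\le|y-y'|$ give
\[
 \EE|X_t-X_t'|\le\ee^{-\gamma t}\delta+|\beta|\psi(t)\delta+\sigma_2\sqrt{\psi(t)\delta}.
\]
So $\EE\|\bZ_t-\bZ_t'\|\le\varepsilon(t)(1+\delta)$, where $\varepsilon(t)\to0$ does not depend on
the initial values. For bounded $1$-Lipschitz $\varphi$, the Markov property at time $s$ yields
\[
 \sup_{s\ge0}\bigl|\EE(\varphi(\bZ_{s+t}))-\EE(\varphi(\bZ_t))\bigr|
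 \le\varepsilon(t)\Bigl(1+\sup_{s\ge0}\EE\|\bZ_s-\bz_0\|\Bigr)\to0 .
\]
Thus $\EE(\varphi(\bZ_t))$ converges, and by the coupling its limit does not depend on $\bz_0$.
The bounded moments give tightness, hence convergence in distribution. They also give uniform
integrability, so $m(f)=\EE(f(\bZ_\infty))$ by \eqref{moments}.
\proofend

For $b,\gamma>0$ put
\[
 \bG_\infty:=\bLambda(\bZ_\infty)\bLambda(\bZ_\infty)^\top,\qquad
 \widetilde{\bG}_\infty:=\bLambda(\bZ_\infty)\bC(Y_\infty)\bLambda(\bZ_\infty)^\top .
\]
These are the matrices written out entrywise in \cite{BP}. By Lemma \ref{Lem_LLN},
\begin{equation}\label{averages}
 T^{-1}\bG_T\as\EE(\bG_\infty),\qquad
 T^{-1}\langle\bh\rangle_T\as\EE(\widetilde{\bG}_\infty)\qquad\text{as $T\to\infty$.}
\end{equation}

\begin{Thm}\label{Thm_cons}
Let $a,b,\gamma>0$ and assume \eqref{nondeg}. Then $\EE(\bG_\infty)$ is invertible, and
$\hbtheta_T\as\btheta$ as $T\to\infty$.
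\end{Thm}

\proofbegin
If $\EE(\bG_\infty)$ were singular, some non-zero affine function $f(\bz)=c_0+\bc^\top\bz$ would
satisfy $f(\bZ_\infty)=0$ almost surely. Lemma \ref{Lem_LLN} and $\cA y=a-by$ give
$\EE(Y_\infty)=a/b>0$. Since $\cA(f^2)=2f\cA f+\bc^\top\bC(y)\bc$, the same lemma gives
\[
 0=\EE\bigl(\cA(f^2)(\bZ_\infty)\bigr)=\bc^\top\bC(a/b)\,\bc .
\]
So $\bc=\bzero$ by \eqref{nondeg}, and then $c_0=0$, a contradiction. Next, \eqref{averages} and
(F4) with $p=3/4$ give $T^{-1}\bh_T\as\bzero$. Consistency now follows from \eqref{error} and
\eqref{averages}.
\proofend

\section{Asymptotic behavior of CLSE: subcritical case}

\begin{Thm}\label{Thm_sub}
Let $a,b,\gamma>0$ and assume \eqref{nondeg}. Then, as $T\to\infty$,
\[
 T^{1/2}(\hbtheta_T-\btheta)\distr
 \mathcal N_5\bigl(\bzero,\,
 [\EE(\bG_\infty)]^{-1}\EE(\widetilde{\bG}_\infty)[\EE(\bG_\infty)]^{-1}\bigr).
\]
\end{Thm}

\proofbegin
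By Lemma \ref{Lem_exist} and \eqref{error}, the left side equals
$(T^{-1}\bG_T)^{-1}\,T^{-1/2}\bh_T$. The first factor converges almost surely to
$[\EE(\bG_\infty)]^{-1}$, by \eqref{averages} and Theorem \ref{Thm_cons}. The second converges in
distribution to $\mathcal N_5(\bzero,\EE(\widetilde{\bG}_\infty))$, by \eqref{averages} and
Theorem \ref{Thm_CLT}. Slutsky's lemma completes the proof.
\proofend

\section{Asymptotic behavior of CLSE: critical case}

In this section $b=\beta=\gamma=0$. Let $(\cY,\cX)$ solve \eqref{SDE} with $\sigma_3$ replaced by
$0$ and with $\cY_0=\cX_0=0$. Let $\cG$ and $\cH$ be the matrix $\bG_1$ and the vector $\bh_1$ of
this process. Thus $\cG=\int_0^1\bLambda(\cY_s,\cX_s)\bLambda(\cY_s,\cX_s)^\top\dd s$ and, by
It\^o's formula for $\cY^2$, $\cY\cX$ and $\cX^2$,
\[
 \cH=\int_0^1\bLambda(\cY_s,\cX_s)
 \begin{bmatrix}\dd\cY_s-a\,\dd s\\ \dd\cX_s-\alpha\,\dd s\end{bmatrix}
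 =\begin{bmatrix}
  \cY_1-a\\[1mm]
  -\frac12\cY_1^2+\bigl(a+\frac{\sigma_1^2}2\bigr)\int_0^1\cY_s\,\dd s\\[1mm]
  \cX_1-\alpha\\[1mm]
  -\cY_1\cX_1+(\alpha+\varrho\sigma_1\sigma_2)\int_0^1\cY_s\,\dd s+\int_0^1\cX_s\,\dd\cY_s\\[1mm]
  -\frac12\cX_1^2+\alpha\int_0^1\cX_s\,\dd s+\frac{\sigma_2^2}2\int_0^1\cY_s\,\dd s
 \end{bmatrix}.
\]

\begin{Thm}\label{Thm_crit}
Let $b=\beta=\gamma=0$. If \eqref{indep} fails, then $\cG$ is singular almost surely. If
\eqref{indep} holds, then $\cG$ is invertible almost surely, and
\[
 \bigl(\widehat a_T-a,\ T\widehat b_T,\ \widehat\alpha_T-\alpha,\ T\widehat\beta_T,\
 T\widehat\gamma_T\bigr)^\top\distr\cG^{-1}\cH\qquad\text{as $T\to\infty$.}
\]
\end{Thm}

\proofbegin
If $a=0$, then $\cY\equiv0$. If $a>0$ and \eqref{indep} fails, then
$(\alpha,\varrho\sigma_2,\osigma_2)=r(a,\sigma_1,0)$ for some $r\in\RR$, so $\cX=r\cY$. In both
cases $\cG$ is singular. From now on assume \eqref{indep}. By Lemma \ref{Lem_exist}, $\cG$ and
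$\bG_T$ are invertible almost surely.

The process $\bZ^{(T)}_t:=T^{-1}\bZ_{Tt}$ solves \eqref{SDE} with initial value $\bz_0/T$ and with
$\sigma_3/\sqrt T$ in place of $\sigma_3$. It is driven by the Wiener process
$T^{-1/2}(W_{Tt},B_{Tt},L_{Tt})$, and its martingale part is $T^{-1}\bM_{Tt}$. Let $\cG_T$ and
$\cH_T$ be the matrix $\bG_1$ and the vector $\bh_1$ of $\bZ^{(T)}$. With
$\bD_T:=\diag(1,T,1,T,T)$ we have $\bLambda(\bZ_{Tt})=\bD_T\bLambda(\bZ_t^{(T)})$. Hence
$\bG_T=T\bD_T\cG_T\bD_T$, $\bh_T=T\bD_T\cH_T$, and
\begin{equation}\label{scaling}
 \bD_T(\hbtheta_T-\btheta)=\cG_T^{-1}\cH_T .
\end{equation}
By uniqueness in law, the distribution of the right side does not change if we let every
$\bZ^{(T)}=(Y^{(T)},X^{(T)})^\top$ be driven by $(W,B,L)$ itself. We do so.

By (F1), $Y^{(T)}-\cY$ is now non-negative. The drifts cancel, so it is a local martingale
starting from $y_0/T$. The maximal inequality for non-negative supermartingales gives
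\[
 \PP\Bigl(\sup_{t\le1}|Y_t^{(T)}-\cY_t|\ge\varepsilon\Bigr)\le\frac{y_0}{\varepsilon T},
 \qquad\varepsilon>0 .
\]
So $Y^{(T)}\to\cY$ and $\sqrt{Y^{(T)}}\to\sqrt{\cY}$ uniformly on $[0,1]$ in probability. By (F3),
\[
 X_t^{(T)}-\cX_t=\frac{x_0}T
 +\int_0^t\Bigl(\sqrt{Y_s^{(T)}}-\sqrt{\cY_s}\Bigr)(\varrho\sigma_2\,\dd W_s+\osigma_2\,\dd B_s)
 +\frac{\sigma_3}{\sqrt T}L_t
\]
tends to $0$ in the same sense. The entries of $\cG_T$ and $\cH_T$ are sums of integrals of
continuous functions of $(\bZ_s^{(T)},T^{-1/2})$ with respect to $\dd s$, $\dd W_s$, $\dd B_s$ and
$\dd L_s$. A second use of (F3) gives $(\cG_T,\cH_T)\stoch(\cG,\cH)$. Therefore
$\cG_T^{-1}\cH_T\stoch\cG^{-1}\cH$, and \eqref{scaling} proves the theorem.
\proofend

\begin{Rem}\label{Rem_crit}
Theorem 6.2 of \cite{BP} assumes $\osigma_2^2+\sigma_3^2>0$ in place of \eqref{indep}. Its limit
contains $\cG^{-1}$, so it is defined only under \eqref{indep}. That condition holds, for
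instance, whenever $a>0$ and $\osigma_2>0$.

In \cite{BP} the last coordinate of $\cH$ has the additional summand $\sigma_3^2/2$. It comes
from the term $(2T^2)^{-1}\int_0^T\sigma_3^2\,\dd s$ in the last display of the proof there, but
this term tends to $0$. Since $\cG^{-1}$ is positive definite, for $\sigma_3>0$ the summand would
strictly increase the last coordinate of $\cG^{-1}\cH$ almost surely, and so change its law. It
must therefore be deleted.
\proofend
\end{Rem}

\section{Asymptotic behavior of CLSE: supercritical case}

We begin with the growth of the paths. The law of the limit $V_Y$ below is known (Ben Alaya and
Kebaier \cite[Proposition 3]{BK}); we recover what we need from the usual exponential martingale
of an affine process. The conditional normality of $X$ is also used in \cite{BP}, there to bound
a characteristic function.

\begin{Lem}\label{Lem_growth}
Let $\gamma<b<0$ and assume \eqref{nondeg}. Then the finite limits
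\[
 V_Y:=\lim_{t\to\infty}\ee^{bt}Y_t,\qquad V_X:=\lim_{t\to\infty}\ee^{\gamma t}X_t
\]
exist almost surely, and $\PP(V_Y>0,\,V_X=0)=0$. Moreover, $\PP(V_Y=0)$ equals $0$ if $a>0$, and
it equals $\EE(\ee^{2bY_0/\sigma_1^2})$ if $a=0$.
\end{Lem}

\proofbegin
The process $\ee^{bt}(Y_t-a/b)$ is a non-negative local martingale, so it converges almost
surely. Hence $V_Y$ exists, and $Y_t=\OO(\ee^{-bt})$ almost surely. As $\gamma<b<0$, the Lebesgue
integral in \eqref{varconst} converges. So does the quadratic variation
$\int_0^t\ee^{2\gamma s}(\sigma_2^2Y_s+\sigma_3^2)\,\dd s$ of the stochastic integral. By (F4),
$V_X$ exists.

The process $Y$ is a functional of $W$, and $(B,L)$ is independent of $W$. So, by
\eqref{varconst}, the conditional law of $V_X$ given $W$ is normal with variance
$\int_0^\infty\ee^{2\gamma s}(\osigma_2^2Y_s+\sigma_3^2)\,\dd s$. By \eqref{nondeg}, this variance
is positive on $\{V_Y>0\}$. Hence $\PP(V_Y>0,\,V_X=0)=0$.

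Finally, for $\varepsilon>0$ the positive function
$u(t):=\bigl(\varepsilon\ee^{-bt}-\sigma_1^2/(2b)\bigr)^{-1}$ is integrable on $[0,\infty)$ and
solves $u'=bu+\sigma_1^2u^2/2$. By It\^o's formula, $\exp\{-u(t)Y_t-a\int_t^\infty u(s)\,\dd s\}$
has no drift, so it is a bounded martingale. Since $u(t)Y_t\to V_Y/\varepsilon$,
\[
 \EE(\ee^{-V_Y/\varepsilon})=\exp\Bigl\{-u(0)y_0-a\int_0^\infty u(s)\,\dd s\Bigr\}.
\]
As $\varepsilon\downarrow0$, the left side tends to $\PP(V_Y=0)$, while $u$ increases to the
positive constant $-2b/\sigma_1^2$. This gives the last assertion.
\proofend

To state the theorem, put
\[
 (r_1,\dots,r_5):=(0,b,0,b,\gamma),\qquad(v_1,\dots,v_5):=(1,-V_Y,1,-V_Y,-V_X).
\]
Let $s_{ij}:=\sigma_1^2$ if $i,j\le2$, let $s_{ij}:=\sigma_2^2$ if $i,j\ge3$, and let
$s_{ij}:=\varrho\sigma_1\sigma_2$ otherwise. Define $\bV$, and choose a $5\times5$ matrix $\Beta$
depending measurably on $(V_Y,V_X)$, by
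\[
 \bV:=\begin{bmatrix}
  1&\frac{V_Y}b&0&0&0\\[1mm]
  0&-\frac{V_Y^2}{2b}&0&0&0\\[1mm]
  0&0&1&\frac{V_Y}b&\frac{V_X}\gamma\\[1mm]
  0&0&0&-\frac{V_Y^2}{2b}&-\frac{V_YV_X}{b+\gamma}\\[1mm]
  0&0&0&-\frac{V_YV_X}{b+\gamma}&-\frac{V_X^2}{2\gamma}
 \end{bmatrix},\qquad
 \Beta\Beta^\top=\left[-\frac{s_{ij}V_Yv_iv_j}{b+r_i+r_j}\right]_{i,j=1}^5 .
\]
These are the matrices of \cite[Theorem 7.3]{BP}. The proof below shows that the last matrix is a
limit of positive semidefinite matrices, so $\Beta$ exists.

\begin{Thm}\label{Thm_super}
Let $\gamma<b<0$ and assume \eqref{nondeg}. Let $\bxi$ be a standard normal vector in $\RR^5$,
independent of $(V_Y,V_X)$, and put
\[
 \bD_T:=\diag\bigl(T\ee^{bT/2},\,\ee^{-bT/2},\,T\ee^{bT/2},\,\ee^{-bT/2},\,
 \ee^{(b-2\gamma)T/2}\bigr).
\]
If $a>0$, then $\bV$ is invertible almost surely, and
\[
 \bD_T(\hbtheta_T-\btheta)\distr\bV^{-1}\Beta\bxi\qquad\text{as $T\to\infty$.}
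\]
If $a=0$ and $\PP(Y_0>0)>0$, the same holds conditionally on the event $\{V_Y>0\}$.
\end{Thm}

\proofbegin
Put $\bS_T:=\diag(\ee^{r_1T},\dots,\ee^{r_5T})$, $\bQ_T:=\ee^{bT/2}\bS_T$ and
\[
 \bJ_T:=\bQ_T\bG_T\bD_T^{-1}=\bS_T\bG_T\bS_T\,\diag(T^{-1},1,T^{-1},1,1).
\]
The event $A:=\{V_Y>0\}$ is null if $a=y_0=0$. So, by Lemma \ref{Lem_exist} and \eqref{error},
almost surely on $A$,
\begin{equation}\label{factor}
 \bD_T(\hbtheta_T-\btheta)=\bJ_T^{-1}\bQ_T\bh_T .
\end{equation}

Let $(\lambda_1(t),\dots,\lambda_5(t)):=(1,-Y_t,1,-Y_t,-X_t)$. Lemma \ref{Lem_growth} says that
$\ee^{r_it}\lambda_i(t)\as v_i$. By l'H\^opital's rule, if $f$ is continuous, $\kappa<0$ and
$\ee^{\kappa t}f(t)\to c$, then $\ee^{\kappa T}\int_0^Tf(t)\,\dd t\to-c/\kappa$. Therefore
\[
 (\bQ_T\langle\bh\rangle_T\bQ_T^\top)_{ij}
 =\ee^{(b+r_i+r_j)T}\int_0^T\bigl(s_{ij}Y_t+\sigma_3^2\one_{\{i,j\ge3\}}\bigr)
 \lambda_i(t)\lambda_j(t)\,\dd t\as(\Beta\Beta^\top)_{ij}.
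\]
In the same way, within each of the two diagonal blocks,
$(\bS_T\bG_T\bS_T)_{ij}\as-v_iv_j/(r_i+r_j)$, except for the entries $(1,1)$ and $(3,3)$, which
equal $T$. Dividing the first and third columns by $T$, we get $\bJ_T\as\bV$. By Lemma
\ref{Lem_growth},
\[
 \det\bV=-\frac{(b-\gamma)^2V_Y^4V_X^2}{8b^2\gamma(b+\gamma)^2}
\]
is non-zero almost surely on $A$. So $\one_A\bJ_T^{-1}\as\one_A\bV^{-1}$, where both sides are
read as zero outside $A$. Apply Theorem \ref{Thm_CLT} with $\bU=(\one_A,\one_A\bV^{-1})$. With
\eqref{factor} and Slutsky's lemma, it gives
\[
 \bigl(\one_A,\ \one_A\bD_T(\hbtheta_T-\btheta)\bigr)\distr
 \bigl(\one_A,\ \one_A\bV^{-1}\Beta\bxi\bigr).
\]
This convergence extends to random initial values by integration. It contains both assertions,
since by Lemma \ref{Lem_growth} we have $\PP(A)=1$ in the first case and $\PP(A)>0$ in the second.
\proofend

\begin{Rem}\label{Rem_super}
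Theorem 7.3 of \cite{BP} assumes $\sigma_1>0$, $\alpha\beta\le0$, and either $\sigma_3>0$ or
$(a-\sigma_1^2/2)\osigma_2^2>0$. These conditions imply \eqref{nondeg}. They allow $a=0$, but then
$\bV$ is singular on $\{V_Y=0\}$, which has positive probability by Lemma \ref{Lem_growth}. So for
$a=0$ the limit is defined only after the conditioning in Theorem \ref{Thm_super}.
\proofend
\end{Rem}

\begin{Rem}
Let $a>0$ in Theorem \ref{Thm_super}. By (F4) with $p$ close to $1/2$, we have
$\bQ_T\bh_T=\OO(\ee^{\varepsilon T})$ almost surely for every $\varepsilon>0$. The second, fourth
and fifth diagonal entries of $\bD_T$ grow exponentially. Hence \eqref{factor} shows that
$\widehat b_T$, $\widehat\beta_T$ and $\widehat\gamma_T$ are strongly consistent. For the last
two, \cite{BP} gives weak consistency.
\proofend
\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{A limit theorem for continuous local martingales}

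The following is a special case of van Zanten \cite[Theorem 4.1]{Zan}. We include a proof, by the
classical exponential martingale argument (compare Hall and Heyde \cite[Section 3.2]{HH}). Write
$\cF_\infty:=\sigma(\bigcup_{t\ge0}\cF_t)$.

\begin{Thm}\label{Thm_CLT}
Let $\bh$ be a continuous local martingale in $\RR^d$ with $\bh_0=\bzero$. Let $\bQ_T$ be
deterministic $d\times d$ matrices with $\bQ_T\to\bzero$ and
$\bQ_T\langle\bh\rangle_T\bQ_T^\top\as\Beta\Beta^\top$ as $T\to\infty$, where $\Beta$ is an
$\cF_\infty$-measurable $d\times d$ matrix. Then, for every $\cF_\infty$-measurable random vector
$\bU$,
\[
 (\bQ_T\bh_T,\bU)\distr(\Beta\bxi,\bU)\qquad\text{as $T\to\infty$,}
\]
where $\bxi$ is a standard normal vector in $\RR^d$, independent of $(\Beta,\bU)$.
\end{Thm}

\proofbegin
Fix vectors $\bu,\bw$ and a number $K>0$, and put $q:=\|\Beta^\top\bu\|^2$. Let $N^T$ be the local
martingale $t\mapsto\bu^\top\bQ_T\bh_t$, stopped when its quadratic variation reaches $K$. Then
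$\cE_t^T:=\exp\{\ii N_t^T+\frac12\langle N^T\rangle_t\}$ is a martingale bounded by $\ee^{K/2}$.
For fixed $s$ we have $\cE_s^T\as1$ as $T\to\infty$, because $\bQ_T\to\bzero$. So, for bounded
$\cF_s$-measurable $\zeta$ and $T\ge s$,
\[
 \EE(\zeta\,\cE_T^T)=\EE(\zeta\,\cE_s^T)\to\EE(\zeta).
\]
By approximation in $L^1$, $\EE(\zeta\,\cE_T^T)\to\EE(\zeta)$ for every bounded
$\cF_\infty$-measurable $\zeta$. Take $\zeta=\ee^{\ii\bw^\top\bU-q/2}\one_{\{q<K\}}$. Almost surely
on $\{q<K\}$, we have $N_T^T=\bu^\top\bQ_T\bh_T$ for all large $T$, and
$\langle N^T\rangle_T\to q$. By bounded convergence,
\[
 \EE\bigl(\ee^{\ii\bw^\top\bU+\ii\bu^\top\bQ_T\bh_T}\one_{\{q<K\}}\bigr)
 \to\EE\bigl(\ee^{\ii\bw^\top\bU-q/2}\one_{\{q<K\}}\bigr).
\]
Removing the indicators changes each side by at most $\PP(q\ge K)$, which tends to $0$ as
$K\to\infty$. Hence the characteristic function of $(\bQ_T\bh_T,\bU)$ converges to
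$\EE(\ee^{\ii\bw^\top\bU-q/2})$, which is that of $(\Beta\bxi,\bU)$.
\proofend

\end{document}
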